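\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\ol}{\overline}
\newcommand{\head}{\mathit{head}}
\newcommand{\wfds}{\mathrm{WFDS}}
\newcommand{\dwfs}{\text{\rm D-WFS}}
\newcommand{\uwfs}{\text{\rm U-WFS}}
\newcommand{\static}{\mathrm{STATIC}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\QM}{\mathrm{QM}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\Read}{\mathrm{Read}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\A}{\mathcal{A}^\circ}
\newcommand{\K}{\mathcal{K}}
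\newcommand{\T}{\mathbf{T}}
\newcommand{\pa}{\Rrightarrow}

\title{Repairing and Extending the Equivalence of Well-founded Semantics
for Disjunctive Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhou state that three well-founded semantics for disjunctive
programs coincide: one based on argumentation, one on program
transformations and one on unfounded sets. They ask whether a modified
static semantics gives the same result. We show that the three semantics,
as defined in the arXiv version of their paper, are pairwise different. We
then prove a corrected and extended theorem for finite propositional
programs. We determine exactly which instances of their new transformation
can be added to the calculus of Brass and Dix without losing the
well-founded semantics of normal programs. The weakest semantics allowing
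these instances is consistent and has a bottom-up computation. It is
characterized by modified forms of argumentation, of unfounded sets and of
static expansions, and its query problem is PSPACE-complete. We also give a
static characterization of Wang and Zhou's unrestricted transformation-based
semantics.
\end{abstract}

\section{Introduction}\label{sec:intro}
Disjunctive rules let a logic program record that one of several statements
holds without saying which. For programs without disjunction, the
well-founded semantics (WFS) \cite{vrs91} is the standard account of
skeptical reasoning, and many different constructions lead to it. With
disjunction these constructions come apart. Program transformations give
$\dwfs$ \cite{bd99}, the logic of beliefs gives $\static$ \cite{prz95}, and
argumentation gives $\wfds$ \cite{wan00}. Brass et al.\ \cite{bdnp01} relate
$\dwfs$ to a restriction of $\static$. Later proposals rest on fixpoints over
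sets of interpretations \cite{adp05,hab22} or on partial equilibrium logic
\cite{copv06}, and Knorr and Hitzler \cite{kh07} compare several semantics by
level mappings.

The closest work to ours is that of Wang and Zhou \cite{wz03}. They add the
\emph{Elimination of s-implications} to the transformations behind $\dwfs$
and call the resulting semantics $\dwfs^*$. They also define a semantics
$\uwfs$ by unfounded sets. Their main theorem is
$\wfds=\dwfs^*=\uwfs$, and they leave open a characterization by a variant of
$\static$.

This theorem does not hold as stated: Examples~\ref{ex:normal}
and~\ref{ex:cases} separate the three semantics. (All our references to
\cite{wz03} are to its arXiv version.) An improvement must therefore change
some definitions. We let the transformations decide what to change, and
obtain the following results for finite propositional programs.
\begin{enumerate}
\item We determine $\dwfs^*$ exactly. It is given by the least static
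expansion in a restricted belief language with the axioms $\naf a\to\neg a$.
On the program $p\la\naf p$ it contains every literal
(Theorems~\ref{thm:star} and~\ref{thm:static}).

\item Apart from instances already available in \cite{bd99}, an instance of
the Elimination of s-implications is compatible with WFS if and only if the
subsuming rule is a disjunctive fact (Theorem~\ref{thm:max} and
Corollary~\ref{cor:max}). We write $\dwfs^\circ$ for the weakest semantics
allowing these instances and the transformations of \cite{bd99}. It retains
the example that motivated $\dwfs^*$.

\item We introduce persistent attacks, a new notion of unfounded set, and
static expansions based on quasi-models. They define semantics
$\wfds^\circ$, $\uwfs^\circ$ and $\static^\circ$. Our main theorem
(Theorems~\ref{thm:equiv}, \ref{thm:unf} and~\ref{thm:static}) is
\[
\wfds^\circ=\dwfs^\circ=\uwfs^\circ=\static^\circ .
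\]
This semantics is consistent, extends WFS and the generalized closed world
assumption (GCWA) \cite{min82}, contains $\dwfs$, and is sound for stable
models. It can be read off a residual program.

\item Query answering under this semantics is PSPACE-complete
(Theorem~\ref{thm:pspace}).
\end{enumerate}
Thus one consistent semantics is reached by suitable forms of all four
approaches, which answers the question of \cite{wz03} for the repaired
semantics. The second result shows that the repair discards as little of the
calculus as possible. The fourth explains why our definitions are recursive:
unless the polynomial hierarchy equals PSPACE, $\dwfs^\circ$ cannot be
obtained by iterating a test with a fixed number of quantifiers over sets of
atoms, as $\wfds$ is.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:arg}
and~\ref{sec:alt} define $\wfds^\circ$ and describe it by models.
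Section~\ref{sec:trans} studies the transformations. Section~\ref{sec:bottom}
gives the bottom-up computation, the first equivalence and the complexity.
Sections~\ref{sec:unf} and~\ref{sec:static} treat unfounded sets and static
expansions, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Atoms come from a fixed infinite alphabet. A \emph{rule} has the form
\[
H\la B,\naf C,
\]
where $H\ne\emptyset$, $B$ and $C$ are finite sets of atoms. The head $H$ is
read as a disjunction, and $\naf C$ stands for the literals $\naf c$ with
$c\in C$. The rule is a \emph{conditional fact} if $B=\emptyset$, and a
\emph{fact} if $B=C=\emptyset$. A \emph{program} is a finite set of rules. It
is \emph{normal} if all heads are singletons, \emph{positive} if $\mathit{not}$
does not occur, and \emph{negative} if it consists of conditional facts. The
set of atoms in heads of $P$ is $\head(P)$.

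We work inside a finite nonempty set $V$ that contains the atoms of the
programs and queries under discussion, and put $\ol X=V\setminus X$. None of
our semantics depends on the choice of $V$. We write $M-a$ for
$M\setminus\{a\}$.

A \emph{hypothesis} is a set $E\subseteq V$, standing for the assumptions
$\naf E$. The \emph{reduct} of $P$ is
\[
P^+_E=\{H\la B \mid (H\la B,\naf C)\in P,\ C\subseteq E\}.
\]
The program $P/D$ results from erasing the literals $\naf D$ from all bodies,
so $(P/D)^+_E=P^+_{D\cup E}$. Models of positive programs are subsets of $V$,
and $V$ is always a model. We write $P^+_E\models Y$ if every model of
$P^+_E$ meets $Y$. A \emph{base} of $P$ is a minimal model of
$P^+_\emptyset$.

A \emph{pure disjunction} is a nonempty disjunction of atoms only or of
negative literals only. A \emph{model state} is a set of pure disjunctions
closed under adding disjuncts. The state $\St_P(D)$ consists of the positive
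disjunctions $A$ with $P^+_D\models A$ and the negative disjunctions that
contain some $\naf d$ with $d\in D$. If some model of $P^+_D$ avoids $D$, it
satisfies all of $\St_P(D)$, and so this state is consistent.

A set $M$ is a \emph{stable model} if it is a minimal model of $P^+_{\ol M}$.
For normal $P$, let $\Gamma(I)$ be the least model of $P^+_{\ol I}$, and let
$J$ be the greatest fixpoint of $\Gamma^2$. Then WFS makes exactly $\ol J$
false and exactly $\Gamma(J)$ true \cite{vg93}. For positive $P$, the GCWA
makes false the atoms that lie in no minimal model.

\section{Argumentation and well-founded semantics}\label{sec:arg}
We first recall $\wfds$, omitting disjunctive assumptions, which do not
affect it. A hypothesis $E$ \emph{supports} a positive disjunction $A$ if
$A'\setminus E\subseteq A\subseteq A'$ for some minimal $A'$ with
$P^+_E\models A'$. It attacks the hypothesis $Y$ if it supports some
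$A\subseteq Y$. The assumption $\naf a$ is admissible with respect to $D$ if
$D$ attacks every hypothesis that supports $a$, in the manner of Dung
\cite{dun95}. Iterating from $\emptyset$ gives a hypothesis which, with the
disjunctions it supports, forms $\wfds(P)$.

\begin{example}\label{ex:travel}
The motivating example of \cite{wz03} consists of the first two rules of
\[
b\vee l\la\naf p,\qquad l\vee p\la,\qquad q\la l,\naf z,\qquad z\la\naf z .
\]
Whenever $p$ is assumed false, $l$ holds already, so one wants $\naf b$. On
the two rules alone, $\wfds$ derives it. On all four rules it does not. The
atoms $b,q,l,p,z$ are supported by $\{p,q,z\}$, $\{p,z\}$, $\{p\}$, $\{l\}$,
$\{z\}$ respectively, and $\emptyset$ attacks none of these.
\end{example}

Here $\{p,z\}$ derives $b\vee q$. But a defender of $\{b,q\}$ may go on to
assume $\naf l$, and then $\naf p$ is no longer available to the attacker. We
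shall count only those attacks that survive such replies.

From now on, $D$ \emph{attacks} $Y$ means $P^+_D\models Y$. This agrees with
the notion above when the bases of $P/D$ avoid $D$, as they will at every
stage of our iteration.

\begin{definition}\label{def:persistent}
\emph{Persistent attack} relative to $D$ is the largest relation $\pa_D$
between hypotheses such that $E\pa_D Y$ implies:
\begin{enumerate}
\item $D\cup E$ attacks $Y$;
\item for every $Y'\supseteq Y$ not attacked by $D$, there is $E'\subseteq E$
such that $E'\pa_D Y'$ and $D$ does not attack $E'\cup Y'$.
\end{enumerate}
Let $\A_P(D)$ be the set of atoms $a$ such that, for all $E$ and $Y$,
$E\pa_D Y\cup\{a\}$ implies $E\pa_D Y$.
\end{definition}

The largest relation exists because the two conditions are preserved by
unions. Thus $\naf a$ is admissible if assuming it exposes no hypothesis to a
new persistent attack. This is Minker's test for the GCWA \cite{min82}, with
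persistent attack in place of derivability. In Example~\ref{ex:travel} the
attack of $\{p,z\}$ on $\{b,q\}$ is not persistent, as $Y'=\{b,q,l\}$ shows.

\begin{theorem}\label{thm:lfp}
For every program $P$, the stages $D_0=\emptyset$, $D_{k+1}=\A_P(D_k)$
increase to the least fixpoint $D^\circ$ of $\A_P$. The state
\[
\wfds^\circ(P)=\St_P(D^\circ)
\]
is consistent. It agrees with WFS if $P$ is normal, and with the GCWA if $P$
is positive.
\end{theorem}

The proof is given at the end of the next section.

\section{An Alternative Definition of $\wfds^\circ$}\label{sec:alt}
Persistent attacks are dual to an inductively defined set of pairs $(M,E)$,
where $M$ is an interpretation and $E$ a hypothesis.

\begin{definition}
The set $\QM(Q)$ of \emph{quasi-models} of a program $Q$ is the least set of
pairs closed under the following rules.
\begin{itemize}
\item[(Q1)] If $M$ is a model of $Q^+_E$, then $(M,E)\in\QM(Q)$.
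\item[(Q2)] If $(M,E)\in\QM(Q)$ and $M\subseteq M'$, then $(M',E)\in\QM(Q)$.
\item[(Q3)] If $M$ includes a base of $Q$, and $(M,E\setminus N)\in\QM(Q)$ for
every base $N\subseteq M$, then $(M,E)\in\QM(Q)$.
\end{itemize}
A quasi-model $(M,E)$ is \emph{minimal} if there is no quasi-model $(M',E)$
with $M'\subsetneq M$. Let $\F(Q)$ be the set of atoms that lie in $M$ for no
minimal quasi-model $(M,E)$.
\end{definition}

By (Q2), $a\in\F(Q)$ if and only if $(M-a,E)$ is a quasi-model whenever
$(M,E)$ is one.

\begin{theorem}\label{thm:dual}
$E\pa_D Y$ if and only if $(\ol Y,E)\notin\QM(P/D)$. Consequently
$\A_P(D)=\F(P/D)$.
\end{theorem}
\begin{proof}
Bases and quasi-models are those of $P/D$. Note that $D$ fails to attack a
set exactly when some base avoids that set.

The relation $(\ol Y,E)\notin\QM$ satisfies condition 1 of
Definition~\ref{def:persistent}, by (Q1) and (Q2). For condition 2, let
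$Y'\supseteq Y$ be unattacked. Then $\ol{Y'}$ includes a base, and
$(\ol{Y'},E)\notin\QM$ by (Q2). By (Q3) there is a base $N\subseteq\ol{Y'}$
with $(\ol{Y'},E\setminus N)\notin\QM$. Take $E'=E\setminus N$; the base $N$
avoids $E'\cup Y'$. So this relation is contained in $\pa_D$.

Conversely, let $\K$ be the set of pairs $(M,E)$ for which there are no
$E'\subseteq E$ and $Y\subseteq\ol M$ with $E'\pa_D Y$. It suffices to show
$\QM\subseteq\K$. Clearly $\K$ is closed under (Q1) and (Q2). For (Q3),
suppose that $M$ includes a base and $(M,E)\notin\K$. Condition 2 with
$Y'=\ol M$ gives $E''\subseteq E$ with $E''\pa_D\ol M$, and a base $N$
avoiding $E''\cup\ol M$. Then $N\subseteq M$ and $E''\subseteq E\setminus N$,
so $(M,E\setminus N)\notin\K$.
\end{proof}

For Theorem~\ref{thm:lfp} we need three lemmas.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $(M,E)\in\QM(Q)$, then $M$ includes a base. Hence $(N,\emptyset)$ is
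a minimal quasi-model for every base $N$, and all bases avoid $\F(Q)$.
\item If $(M,E)\in\QM(Q)$ and $E'\subseteq E$, then $(M,E')\in\QM(Q)$.
\item Whether $(M,E)\in\QM(Q)$ depends only on the atoms of $M$ that occur in
$Q$ and the atoms of $E$ that occur negated in $Q$. It does not depend on $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is an immediate induction on derivations by (Q1)--(Q3).
\end{proof}

\begin{lemma}\label{lem:witness}
If $a\notin\F(Q)$, there is a minimal quasi-model $(M,E)$ such that $a\in M$
and $M$ is a minimal model of $Q^+_E$. In particular
$\ol{\head(Q)}\subseteq\F(Q)$.
\end{lemma}
\begin{proof}
If $a$ lies in a base $N$, take $(N,\emptyset)$. Otherwise choose
$(M,E)\in\QM(Q)$ with $(M-a,E)\notin\QM(Q)$ and $|M|+|E|$ least. By (Q2) this
quasi-model is minimal. The set $M-a$ includes a base, so by (Q3) there is a
base $N\subseteq M-a$ with $(M-a,E\setminus N)\notin\QM(Q)$. Since
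$(M,E\setminus N)\in\QM(Q)$, our choice forces $E\cap N=\emptyset$.

Consider a derivation of $(M,E)$ of least height. It cannot end with (Q2), by
minimality. It cannot end with (Q3), because the premise for $N$ would be
$(M,E)$ itself. So $M$ is a model of $Q^+_E$, and it is minimal by (Q1).
\end{proof}

\begin{lemma}\label{lem:mono}
Let $D\subseteq D'$. If $D'\subseteq\F(P/D)$ or $D'\subseteq\F(P/D')$, then
$\F(P/D)\subseteq\F(P/D')$.
\end{lemma}
\begin{proof}
We first show:
\begin{quote}
$(*)$ If $(M,E)\in\QM(P/D)$, $D'\subseteq E$, and all bases of $P/D$ inside
$M$ avoid $D'$, then $(M,E)\in\QM(P/D')$.
\end{quote}
Use induction on the derivation. For (Q1) the two reducts are equal, and (Q2)
is immediate. For (Q3), the induction hypothesis gives
$(M,E\setminus N)\in\QM(P/D')$ for every base $N\subseteq M$ of $P/D$. There
is such an $N$, so $M$ includes a base of $P/D'$. Every base $N'\subseteq M$
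of $P/D'$ includes such an $N$, so $(M,E\setminus N')\in\QM(P/D')$ by
Lemma~\ref{lem:basic}(2). Now (Q3) applies to $P/D'$.

Suppose $a\in\F(P/D)\setminus\F(P/D')$. Take $(M,E)$ from
Lemma~\ref{lem:witness} for $P/D'$. By Lemma~\ref{lem:basic}(3) we may assume
$D'\subseteq E$. Then $M$ is a model of $P^+_E$, so $(M,E)\in\QM(P/D)$, and
hence $(M-a,E)\in\QM(P/D)$. If $D'\subseteq\F(P/D)$, all bases of $P/D$ avoid
$D'$. If $D'\subseteq\F(P/D')$, then $M$ itself avoids $D'$. In both cases
$(*)$ gives $(M-a,E)\in\QM(P/D')$, contradicting minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lfp}]
We use Theorem~\ref{thm:dual}. By induction, the first case of
Lemma~\ref{lem:mono} shows that the stages increase. The second case shows
that every fixpoint includes every stage. Since $D_k\subseteq\F(P/D_k)$, the
bases of $P/D_k$ avoid $D_k$. This gives consistency.

If $P$ is positive, $(M,E)$ is a quasi-model exactly when $M$ includes a
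minimal model of $P$. This gives the GCWA.

If $P$ is normal and $D$ is a stage, $P/D$ has the single base
$N=\Gamma(\ol D)$. Its quasi-models are the pairs $(M,E)$ in which $M$
includes the least model of $P^+_{D\cup(E\setminus N)}$. Indeed, these pairs
are derivable and are closed under (Q1)--(Q3). As $D\subseteq\ol N$, the
complement of $\A_P(D)$ is $\Gamma(N)=\Gamma^2(\ol D)$. So the sets
$\ol{D_k}$ descend to the greatest fixpoint of $\Gamma^2$.
\end{proof}

\section{Transformation-based semantics}\label{sec:trans}
Let $r$ be $H\la B,\naf C$ and let $r'\ne r$ be $H'\la B',\naf C'$, with
$B\subseteq B'$ and $C\subseteq C'$. Then $r'$ is an \emph{implication} of $r$
if $H\subseteq H'$. It is an \emph{s-implication} of $r$ if
$H\subseteq H'\cup(C'\setminus C)$. The verbal definition in \cite{wz03} does
not mention discarding head atoms, but its examples require this. Our
formulation is the usual one; see \cite{eftw04}.

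The set $\T$ of Brass and Dix \cite{bd99} consists of five transformations.
\begin{itemize}
\item \textbf{Unfolding}: choose a rule $H\la B,\naf C$ and $b\in B$. Replace
the rule by all resolvents
$H\cup(H_1-b)\la(B-b)\cup B_1,\naf(C\cup C_1)$, where $H_1\la B_1,\naf C_1$ is
in the program and $b\in H_1$.
\item \textbf{Elimination of tautologies}: delete a rule with
$H\cap B\neq\emptyset$.
\item \textbf{Elimination of nonminimal rules}: delete an implication of
another rule.
\item \textbf{Positive reduction}: erase an occurrence of $\naf c$, where $c$
is in no head.
\item \textbf{Negative reduction}: delete $H\la B,\naf C$ if there is a fact
$A\la$ with $A\subseteq C$.
\end{itemize}
The set $\T^*$ of \cite{wz03} also permits deleting any s-implication of
another rule. Negative reduction is a special case, in which the other rule is
a fact.

Let $\Read(P)$ be the model state generated by the heads of the facts of $P$
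and the literals $\naf a$ with $a\notin\head(P)$. A \emph{BD-semantics}
assigns to each $P$ a model state including $\Read(P)$. It \emph{allows} a
transformation if it is invariant under it. The weakest BD-semantics allowing
a set of transformations assigns to $P$ the union of $\Read(P')$ over all $P'$
reachable from $P$ by steps in either direction. For $\T$ this is $\dwfs$, and
for $\T^*$ it is $\dwfs^*$.

Write $\approx$ for the equivalence generated by the first three
transformations, and $\sim^*$ for the one generated by $\T^*$. The next lemma
is essentially due to Brass and Dix \cite{bd97,bd99}. We prove it in the form
that we need.

\begin{lemma}\label{lem:bd}
$P\approx Q$ if and only if $P^+_E$ and $Q^+_E$ have the same minimal models
for every $E$. Moreover, $P\approx P'$ for a negative program $P'$ whose facts
are given by the minimal $A$ with $P^+_\emptyset\models A$.
\end{lemma}
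\begin{proof}
The two eliminations preserve the models of every reduct. Let $Q$ result from
unfolding $r$ on $b$. Every model of $P^+_E$ is a model of $Q^+_E$. Suppose a
minimal model $M$ of $Q^+_E$ violates $P^+_E$. Then it violates the reduct of
$r$, so $b\in M$ and $b$ is not in the head of $r$. The set $M-b$ violates the
reduct of some $s\in Q$, whose head must meet $M$ exactly in $b$. No resolvent
has $b$ in its head, so $s\in P$. Then $M$ violates the reduct of the
resolvent of $r$ and $s$, a contradiction. Hence the minimal models agree.

For the converse, treat each atom $b$ in turn: delete all tautologies, then
unfold every positive occurrence of $b$ in a body. The resolvents contain $b$
neither in the head nor in the positive body, and atoms treated earlier do not
return to positive bodies. We reach a negative program. After nonminimal rules
are deleted, it consists of the rules $A\la\naf C$ for the componentwise
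minimal pairs $(A,C)$ with $P^+_C\models A$. These pairs are determined by the
minimal models of the reducts.
\end{proof}

\subsection{Eliminating All S-implications}
\begin{example}\label{ex:normal}
Let $P$ be the normal program
\[
a\la\naf b,\naf c,\qquad b\la\naf c,\qquad c\la\naf d,\qquad d\la\naf c .
\]
The hypothesis $\{b,c,d\}$ supports every atom of $P$, and $\emptyset$
supports nothing. So $\wfds$, like WFS, leaves $a$ undefined. But the first
rule is an s-implication of the second, so $\naf a\in\dwfs^*(P)$.
\end{example}

To see what $\dwfs^*$ really is, let $\co_P(E)$ be the set of minimal models
of $P^+_E$ that avoid $E$. Put
\[
G_P(D)=\{a\in V\mid a\text{ lies in no member of }\co_P(E)
\text{ for any }E\supseteq D\}.
\]
This operator is monotonic. Let $D^*$ be its least fixpoint.

\begin{theorem}\label{thm:star}
$\dwfs^*(P)$ consists of the negative disjunctions containing some $\naf a$
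with $a\in D^*$, and the positive disjunctions that meet every member of
$\co_P(D^*)$. In particular, $\dwfs^*(\{p\la\naf p\})$ contains every pure
disjunction.
\end{theorem}

The proof uses two lemmas. The first observes that $\T^*$ can simulate the
elimination of contradictions, which Brass and Dix \cite{bd97} used to
characterize stable models.

\begin{lemma}\label{lem:co}
If $\co_P=\co_Q$, then $P\sim^*Q$.
\end{lemma}
\begin{proof}
Let $Z=\{x\la b,\naf b\mid x,b\in V\}$. Each of these rules is an
s-implication of a tautology $b\la b$. Hence $P\sim^*P\cup Z$ and
$Q\sim^*Q\cup Z$. The minimal models of $(P\cup Z)^+_E$ are the members of
$\co_P(E)$ if there are any, and $V$ otherwise. Apply Lemma~\ref{lem:bd}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $c\in G_P(\emptyset)$.
\begin{enumerate}
\item If $\co_P(\{c\})\neq\emptyset$, then $\naf c\in\dwfs^*(P)$, and there is
$P'\sim^*P$ with $\co_{P'}(E)=\co_P(E\cup\{c\})$ for all $E$.
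\item If $\co_P(\{c\})=\emptyset$, then $\dwfs^*(P)$ contains every pure
disjunction.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $Q$ consist of all rules $H\la\naf C$ over $V$ with $c\notin H$ and
$P^+_C\models H\cup C$. Let $M$ avoid $E$. If $M$ includes a member of
$\co_P(E)$, it is a model of $Q^+_E$. Suppose it includes none, and put
$H=\ol M-c$. The members avoid $c$, so they all meet $H$, and thus
$P^+_E\models H\cup E$. Also $H\neq\emptyset$. Otherwise $E\subseteq\{c\}$,
and a member of $\co_P(\{c\})$ would be a model of $P^+_E$ inside $M$. So
$H\la\naf E$ is in $Q$, and $M$ is not a model of $Q^+_E$.

Thus $\co_Q=\co_P$, and $Q\sim^*P$. Since $c\notin\head(Q)$, we get
$\naf c\in\dwfs^*(P)$. Positive reduction leads to $P'=Q/\{c\}$, which is as
required.

(2) Enlarge $V$ by a new atom $q$ and add $\naf q$ to every body. By Positive
reduction the resulting program $R$ satisfies $R\sim^*P$. We have
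$\co_R(E)=\{\emptyset\}$ if $q\notin E$, and $\co_R(E)=\co_P(E)$ otherwise. So
(1) applies to $R$ and $c$. It gives $R'\sim^*P$ with
$\co_{R'}(E)=\{\emptyset\}$ for $q\notin E$ and $\co_{R'}(E)=\emptyset$ for
$q\in E$. By Lemma~\ref{lem:co}, $P\sim^*\{q\la\naf q\}$ for every new $q$.

The same argument applies to $\{a\la,\ p\la\naf p\}$ with $c=p\ne a$. So this
program is also equivalent to $P$. Hence $a$ and $\naf a$ are in $\dwfs^*(P)$
for every atom $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Call the described state $S(P)$. Clearly $S$ is a BD-semantics. Deleting an
s-implication preserves the models of $P^+_E$ that avoid $E$. With
Lemma~\ref{lem:bd}, this shows that all transformations except Positive
reduction preserve $\co_P$. Let $P'$ result from Positive reduction on $c$.
All fixpoints of $G_P$ and $G_{P'}$ contain $c$, and the two programs have the
same reducts for hypotheses containing $c$. So $S(P)=S(P')$. Therefore
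$\dwfs^*(P)\subseteq S(P)$.

For the converse, list $D^*$ as $c_1,\dots,c_m$ with
$c_{i+1}\in G_P(\{c_1,\dots,c_i\})$, and apply Lemma~\ref{lem:step} to these
atoms in turn. If case (2) occurs, we are done. Otherwise every $\naf c_i$ is
in $\dwfs^*(P)$, and we reach a program equivalent to $P$ whose bases are the
members of $\co_P(D^*)$. The last part of Lemma~\ref{lem:bd} supplies the
positive disjunctions.

Finally, Lemma~\ref{lem:step}(2) applies to $\{p\la\naf p\}$ with $c=p$.
\end{proof}

\subsection{Eliminating S-implications of Facts}
The defect in Example~\ref{ex:normal} is shared by every new instance in which
the subsuming rule has a body.

\begin{theorem}\label{thm:max}
Let $r'$ be an s-implication of $r$. Suppose that $r$ is not a fact, and that
$r'$ is neither a tautology nor an implication of $r$. Then no semantics that
allows $\T$, and the deletion of $r'$ from programs containing $r$, agrees
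with WFS on all normal programs.
\end{theorem}
\begin{proof}
Use the notation from the start of this section. Choose $h\in H\setminus H'$,
$x\in H'$ and a new atom $u$. Let $K$ consist of the rules
\begin{itemize}
\item $h\la B,\naf C$;
\item $a\la a'$ for all distinct $a,a'\in H'$;
\item $v\la\naf u$ for all $v\in(B'\cup C'\cup\{u\})\setminus H'$.
\end{itemize}
Let $K'=K\cup\{x\la B',\naf C'\}$. Lemma~\ref{lem:bd} gives
$K'\approx K\cup\{r,r'\}$ and $K\cup\{r\}\approx K$. So the semantics takes
the same value on the normal programs $K$ and $K'$.

WFS makes $x$ false in $K$, since no atom of $H'$ is derivable. In $K'$ no
body is empty, because $r$ is not a fact and $h\in C'$. Every atom of $K'$ is
derivable when the negative literals are erased, because
$B'\cap H'=\emptyset$. So WFS leaves $x$ undefined in $K'$.
\end{proof}

\begin{definition}
$\T^\circ$ consists of $\T$ and the deletion of an s-implication of a fact of
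the program. The equivalence it generates is $\sim^\circ$, and $\dwfs^\circ$
is the weakest BD-semantics allowing $\T^\circ$.
\end{definition}

In Example~\ref{ex:travel}, one step of $\T^\circ$ deletes the first rule, so
$\naf b\in\dwfs^\circ(P)$. Thus $\wfds$ fails to allow even $\T^\circ$.

\section{Bottom-up Computation}\label{sec:bottom}
We compute $\dwfs^\circ$ by alternating two operations. One replaces a program
by its minimal persistent attacks, and the other is Positive reduction.

\subsection{The Residual Program}
The \emph{saturation} $\widehat Q$ of $Q$ consists of the rules $A\la\naf C$
for the componentwise minimal pairs $(A,C)$ with $(\ol A,C)\notin\QM(Q)$. Here
$A\ne\emptyset$, because every $(V,C)$ is a quasi-model. By (Q2) and
Lemma~\ref{lem:basic}(2),
\begin{equation}\label{eq:sat}
M\text{ is a model of }\widehat Q^+_E\quad\Longleftrightarrow\quad
(M,E)\in\QM(Q).
\end{equation}
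Hence $Q$ and $\widehat Q$ have the same bases and the same quasi-models. By
Lemma~\ref{lem:basic}(3), $\widehat Q$ contains only atoms of $Q$. Moreover
\begin{equation}\label{eq:heads}
\F(\widehat Q)=\F(Q)=\ol{\head(\widehat Q)} .
\end{equation}
Indeed, if $A\la\naf C$ is in $\widehat Q$ and $a\in A$, then
$(\ol A\cup\{a\},C)$ is a quasi-model and $(\ol A,C)$ is not, so
$a\notin\F(Q)$. The other inclusion is Lemma~\ref{lem:witness}.

The central step is that saturation can be carried out inside $\T^\circ$.

\begin{theorem}\label{thm:sat}
$Q\sim^\circ\widehat Q$ for every program $Q$.
\end{theorem}
\begin{proof}
Consider sets $\K\subseteq\QM(Q)$ that contain all pairs $(V,E)$ and are
closed under shrinking $E$. Encode such a set by one rule for each excluded
pair:
\[
\Pi(\K)=\{\ol M\la M,\naf E\mid (M,E)\notin\K\}.
\]
The only interpretation violating $\ol M\la M$ is $M$. So the models of
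$\Pi(\K)^+_E$ are exactly the sets $M$ with $(M,E)\in\K$.

Let $\K_0$ be the set of pairs given by (Q1). By Lemma~\ref{lem:bd} and
(\ref{eq:sat}), $Q\approx\Pi(\K_0)$ and $\Pi(\QM(Q))\approx\widehat Q$. We
reach $\QM(Q)$ from $\K_0$ in finitely many rounds. Each round passes from
$\K$ to a set $\K'$ by adding all conclusions of (Q2), or all conclusions of
(Q3), whose premises lie in $\K$. Both kinds of round preserve closure under
shrinking $E$. It suffices to show $\Pi(\K)\sim^\circ\Pi(\K')$.

A round of (Q2) does not change the minimal models of any reduct, so
Lemma~\ref{lem:bd} applies. For a round of (Q3), let
\[
\Sigma=\{H\la\naf C\mid H\ne\emptyset,\ Q^+_\emptyset\models H\cup C\}.
\]
By Lemma~\ref{lem:basic}(1), the facts in $\Sigma$ hold in all models of all
reducts of $\Pi(\K)$ and $\Pi(\K')$. So they can be added to either program by
Lemma~\ref{lem:bd}. Every other rule $H\la\naf C$ of $\Sigma$ is an
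s-implication of the fact $H\cup C\la$, which is in $\Sigma$. Therefore
\[
\Pi(\K)\sim^\circ\Pi(\K)\cup\Sigma,\qquad
\Pi(\K')\sim^\circ\Pi(\K')\cup\Sigma .
\]
Let $(M,E)\in\K'\setminus\K$. Then $M\ne V$. Every base inside $M$ meets $E$,
since otherwise $(M,E)$ would be one of its own premises. So every base meets
$\ol M\cup E$, and $\ol M\la\naf E$ is in $\Sigma$. Thus $M$ is not a model of
$\Sigma^+_E$. It follows that all reducts of $\Pi(\K)\cup\Sigma$ and
$\Pi(\K')\cup\Sigma$ have the same models, and Lemma~\ref{lem:bd} completes
the proof.
\end{proof}

\begin{definition}
Let $R_0=\widehat P$, and let $R_{i+1}$ be the saturation of
$R_i/\ol{\head(R_i)}$. The \emph{residual program} $\res^\circ(P)$ is the
first $R_i$ all of whose atoms occur in heads.
\end{definition}

Until this happens each step removes an atom, so $\res^\circ(P)$ exists.
Theorem~\ref{thm:sat} and Positive reduction give
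$P\sim^\circ\res^\circ(P)$.

\subsection{Equivalence of $\wfds^\circ$ and $\dwfs^\circ$}
\begin{proposition}\label{prop:inv}
$\wfds^\circ$ is a BD-semantics and allows $\T^\circ$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{lem:witness}. For the second, let $P'$
result from $P$ by one step.

\emph{Case 1: $P\approx P'$.} Bases and quasi-models are determined by the
minimal models of the reducts. By Lemma~\ref{lem:bd} they are the same for
$P/D$ and $P'/D$, for every $D$.

\emph{Case 2: Positive reduction on $c$.} By Lemma~\ref{lem:witness}, all
fixpoints of $\A_P$ and $\A_{P'}$ contain $c$. When $c\in D$ we have
$P/D=P'/D$. So the two operators have the same fixpoints, and the least one
gives the same state.

\emph{Case 3: a rule $H\la B,\naf C$ is deleted, and $P'$ contains a fact
$A\la$ with $A\subseteq H\cup C$.} This includes Negative reduction. Let $D$
be a stage for $P'$, and put $Q=P/D$ and $Q'=P'/D$. We show that $Q$ and $Q'$
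have the same bases and quasi-models. By induction the stages then agree, and
so do the final states.

The bases of $Q'$ avoid $D$ and meet $A$, so they meet
$H\cup(C\setminus D)$. If $C\subseteq D$ they all meet $H$, and otherwise the
deleted rule does not contribute to $Q^+_\emptyset$. Hence $Q$ and $Q'$ have
the same bases, and clearly $\QM(Q)\subseteq\QM(Q')$. Conversely, let $M$ be a
model of $(Q')^+_E$ and let $N\subseteq M$ be a base. If $N$ meets $H$, then
$M$ satisfies $H\la B$. If $N$ meets $C\setminus D$, the deleted rule does not
contribute to $Q^+_{E\setminus N}$. Either way $M$ is a model of
$Q^+_{E\setminus N}$. By (Q3), $(M,E)\in\QM(Q)$. Since (Q2) and (Q3) are the
same for both programs, $\QM(Q')\subseteq\QM(Q)$.
\end{proof}

\begin{theorem}\label{thm:equiv}
For every program $P$,
\[
\wfds^\circ(P)=\dwfs^\circ(P)=\Read(\res^\circ(P)).
\]
\end{theorem}
\begin{proof}
Let $R=\res^\circ(P)$ and $X=\ol{\head(R)}$. No atom of $X$ occurs in $R$, so
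$R/X=R$. By (\ref{eq:heads}), $\A_R(\emptyset)=X=\A_R(X)$. Also $R^+_X$
consists of the facts of $R$. Hence $\wfds^\circ(R)=\Read(R)$. Using
$P\sim^\circ R$ and Proposition~\ref{prop:inv}, we obtain
\[
\wfds^\circ(P)=\Read(R)\subseteq\dwfs^\circ(P)\subseteq\wfds^\circ(P).
\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:max}
\begin{enumerate}
\item Let $\mathcal I$ be a set of pairs $(r,r')$ in which $r'$ is an
s-implication of $r$. Extend $\T$ by the deletion of $r'$ in the presence of
$r$, for $(r,r')\in\mathcal I$. Some semantics allows the extended set and
agrees with WFS on normal programs if and only if all these deletions are
steps of $\T^\circ$.
\item $\dwfs(P)\subseteq\dwfs^\circ(P)\subseteq\dwfs^*(P)$, and every member
of these states holds in every stable model of $P$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 follows from Theorems~\ref{thm:lfp}, \ref{thm:max}
and~\ref{thm:equiv}. The inclusions in part 2 follow from those between $\T$,
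$\T^\circ$ and $\T^*$. A stable model $M$ belongs to $\co_P(\ol M)$, so
$G_P(\ol M)\subseteq\ol M$ and hence $D^*\subseteq\ol M$. Thus $M$ avoids
$D^*$ and includes a member of $\co_P(D^*)$. Apply Theorem~\ref{thm:star}.
\end{proof}

\subsection{Complexity}
The residual program may be exponentially large, but queries can be answered
without building it.

\begin{theorem}\label{thm:pspace}
Deciding whether a given pure disjunction belongs to $\dwfs^\circ(P)$, for a
given program $P$, is PSPACE-complete. Hardness holds already for negative
literals.
\end{theorem}
\begin{proof}
\emph{Membership.} By considering derivations of least height, we see that
$(M,E)\in\QM(Q)$ if and only if one of the following holds:
\begin{itemize}
\item $M$ is a model of $Q^+_E$;
\item $(M-a,E)\in\QM(Q)$ for some $a\in M$;
\item $M$ includes a base, and every base $N\subseteq M$ meets $E$ and
satisfies $(M,E\setminus N)\in\QM(Q)$.
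\end{itemize}
This recursion has depth at most $2|V|$, so it runs in polynomial space. Then
so do the computations of $\F(P/D)$, of the at most $|V|+1$ stages, and of
membership in $\St_P(D^\circ)$.

\emph{Hardness.} We reduce from the truth of
$\exists y_1\forall x_1\cdots\exists y_n\forall x_n\,\varphi$ with $\varphi$
in conjunctive normal form, which is PSPACE-complete \cite{sm73}. Let $V$
consist of two atoms $g,z$ and atoms $y_i,y_i',x_i,x_i'$ for the literals,
where a prime marks negation. For a clause $\kappa$, let $\kappa_\exists$ and
$\kappa_\forall$ be its sets of existential and universal literals. The
program $P$ is
\[
\begin{array}{cll}
\text{(a)} & s\vee x_1\vee x_1'\la & s\in\{y_1,y_1'\},\\
\text{(b)} & s\vee x_i\vee x_i'\la\ell & 1<i\le n,\ s\in\{y_i,y_i'\},\
 \ell\in\{x_{i-1},x_{i-1}'\},\\
\text{(c)} & v\la\naf z & v=z\text{ or $v$ a universal literal},\\
\text{(d)} & g\la y_i,y_i',\naf z & 1\le i\le n,\\
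\text{(e)} & \{g\}\cup\kappa_\exists\la\naf z,\naf\kappa_\forall &
 \kappa\text{ a clause of }\varphi,\\
\text{(f)} & v\la g & v\in V-g.
\end{array}
\]
Its bases are the sets $\{\ell_1,\dots,\ell_k,y_{k+1},y_{k+1}'\}$ with
$0\le k<n$ and the sets $\{\ell_1,\dots,\ell_n\}$, where
$\ell_i\in\{x_i,x_i'\}$. A \emph{position} in the evaluation game of the
formula is a sequence $s_1,\ell_1,\dots,s_k,\ell_k$ of literals made true,
with $s_i\in\{y_i,y_i'\}$.

Suppose the formula is true. For a position won by $\exists$, let $M$ be $V-g$
without the complements of $s_1,\dots,s_k$, and let
$E=V\setminus\{\ell_1,\dots,\ell_k\}$. We show $(M,E)\in\QM(P)$ by downward
induction on $k$. If $k=n$, then $M$ is a model of $P^+_E$. If $k<n$, choose a
winning move $s_{k+1}$ and remove its complement from $M$ to get $M'$. The set
$M'$ includes the base $\{x_1,\dots,x_n\}$. Every base $N\subseteq M'$
contains some $\ell_{k+1}\in\{x_{k+1},x_{k+1}'\}$. By induction
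$(M',E-\ell_{k+1})\in\QM(P)$, and so $(M',E\setminus N)\in\QM(P)$. Now (Q3)
and (Q2) give $(M,E)\in\QM(P)$.

For $k=0$ we get $(V-g,V)\in\QM(P)$, so $(V-g,E)\in\QM(P)$ for every $E$. By
(f), the only model of a reduct that contains $g$ is $V$.
Lemma~\ref{lem:witness} therefore gives $g\in\F(P)$, and
$\naf g\in\dwfs^\circ(P)$.

Suppose the formula is false. Since $z$ lies in no base, (c) and induction on
derivations show:
\begin{quote}
$(**)$ If $(M,E)\in\QM(P)$ and $z\in E$, then $M$ contains $z$ and all
universal literals.
\end{quote}
Call $(M,E)$ \emph{bad} if $g\notin M$, $z\in E$, and there is a position
$s_1,\ell_1,\dots,s_k,\ell_k$ won by $\forall$ such that $M$ contains no
complement of an $s_i$ and $E$ contains all universal literals other than the
$\ell_i$. We claim that no quasi-model is bad.

Otherwise take a bad quasi-model with a derivation of least height, and a
longest position witnessing its badness. If $k<n$, then
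$y_{k+1},y_{k+1}'\in M$. For if one were missing, we could extend the position
by the other and by a winning reply of $\forall$. Consider the last rule of
the derivation.
\begin{itemize}
\item It is not (Q1). If $k<n$, then $M$ violates the reduct of (d). If $k=n$,
it violates the reduct of (e) for a clause that the position falsifies.
\item It is not (Q2), since the premise would be bad.
\item It is not (Q3). Let $N$ consist of $\ell_1,\dots,\ell_k$, together with
$y_{k+1},y_{k+1}'$ if $k<n$. By $(**)$ this base lies inside $M$, and the
premise $(M,E\setminus N)$ is bad.
\end{itemize}
This proves the claim. The empty position shows that $(V-g,V)$ is bad, so it
is not a quasi-model. By $(**)$, neither is $(V-z,V)$. As $(V,V)$ is a
quasi-model, $g,z\notin\F(P)$. Every other atom lies in a base. So
$\F(P)=\emptyset$, $D^\circ=\emptyset$, and $\naf g\notin\dwfs^\circ(P)$.
\end{proof}

In contrast, $\wfds$ and, by Theorem~\ref{thm:star}, $\dwfs^*$ are computed by
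at most $|V|+1$ rounds of tests with a fixed number of quantifiers over
subsets of $V$. Their query problems therefore lie in the polynomial
hierarchy.

\section{Unfounded Sets}\label{sec:unf}
Unfounded sets were introduced in \cite{vrs91}. They were extended to
disjunctive programs in \cite{lrs97} and to model states in \cite{wz03}. The
resulting semantics $\uwfs$ does not reason by cases.

\begin{example}\label{ex:cases}
Let $P=\{a\vee b\la,\ c\la a,\ c\la b\}$. Both $\wfds(P)$ and $\dwfs^*(P)$
contain $c$. The operator defining $\uwfs$ in \cite{wz03} derives $c$ only
from $a$ or from $b$. It derives $a$ only from $\naf b$, and $\naf a$ only
from $b$, and symmetrically for $b$ and $\naf b$. So none of these five
literals is ever derived, and $c\notin\uwfs(P)$.
\end{example}

For a model state $S$, let $S^-=\{a\mid\naf a\in S\}$. Write $S\models X$ if
$X$ is nonempty and its disjunction is in $S$.

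\begin{definition}\label{def:unf}
The \emph{$E$-unfounded} sets of $P$ with respect to $S$ are generated,
simultaneously for all hypotheses $E$, by the following clauses.
\begin{enumerate}
\item $X$ is $E$-unfounded if every rule $H\la B,\naf C$ of $P$ with
$H\subseteq X$ has $B\cap X\neq\emptyset$ or $C\not\subseteq E\cup S^-$.
\item Subsets of $E$-unfounded sets are $E$-unfounded.
\item $X$ is $E$-unfounded if $S\not\models X$ and $X$ is $E'$-unfounded for
every $E'\subseteq E$ with $S\not\models X\cup E'$.
\end{enumerate}
A set $U$ is \emph{unfounded} with respect to $S$ if, for all $E$ and $X$, the
set $X\cup U$ is $E$-unfounded whenever $X$ is.
\end{definition}

Clause 1 is the classical condition, with a body counted as blocked when it
needs an assumption that has not been made. Clause 3 lets us disregard
assumptions that cannot be held together with the falsity of $X$.

Unions of unfounded sets are evidently unfounded. So, unlike in \cite{wz03},
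there is a greatest unfounded set $\mathcal U_P(S)$ for every $S$. Put
$\mathcal W_P(S)=\St_P(\mathcal U_P(S))$. This operator makes the unfounded
atoms false and draws all positive consequences.

\begin{theorem}\label{thm:unf}
For every program $P$, the operator $\mathcal W_P$ has a least fixpoint
$\uwfs^\circ(P)$, and $\uwfs^\circ(P)=\wfds^\circ(P)$. The iteration from
$\St_P(\emptyset)$ passes through the states $\St_P(D_k)$.
\end{theorem}
\begin{proof}
Let $S=\St_P(D)$. We claim that $X$ is $E$-unfounded if and only if
$(\ol X,E)\in\QM(P/D)$. Clauses 1 and 2 restate (Q1) and (Q2). The condition
$S\not\models X$ says that $\ol X$ includes a base of $P/D$. The sets $E'$ in
clause 3 are exactly the subsets of the sets $E\setminus N$, for bases
$N\subseteq\ol X$. So the premises of clause 3 include those of (Q3), which
gives one direction. For the other, an induction on the derivation of $(M,E)$
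shows that $\ol M$ is $E'$-unfounded for all $E'\subseteq E$.

By the claim, $\mathcal U_P(S)=\F(P/D)$, and thus
$\mathcal W_P(\St_P(D))=\St_P(\A_P(D))$. Every value of $\mathcal W_P$ has the
form $\St_P(D)$, and $\St_P$ is injective and monotonic. So the fixpoints of
$\mathcal W_P$ are the states $\St_P(D)$ with $D=\A_P(D)$. Apply
Theorem~\ref{thm:lfp}.
\end{proof}

\section{Static Expansions}\label{sec:static}
Przymusinski \cite{prz95} reads $\naf a$ as the belief $\mathcal B\neg a$. A
static expansion is a theory that results from the program by adding the
belief in everything that the theory itself minimally entails. Our variants
keep only the belief atoms $\naf a$ with $a\in V$, treat them as propositional
letters, and use propositional consequence $\Cn$. The idea of restricting the
language comes from \cite{bdnp01}.

Rules are now implications. An interpretation is a pair $(M,E)$, where $M$
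holds the true atoms and $E$ the atoms $a$ for which $\naf a$ is true. As in
\cite{prz95}, $T\models_{\min}\neg a$ means that $a$ is false in all models of
$T$ in which $M$ is minimal for the given $E$.

The \emph{bases} of a theory $T$ are the minimal first components of its
models. Its \emph{quasi-models} are obtained by closing its models under (Q2)
and (Q3). Write $T\models_{\mathrm q}\neg a$ if $a$ is false in all minimal
quasi-models of $T$.

\begin{definition}
Let $\mathit{Tr}=\{\naf a\to\neg a\mid a\in V\}$. A theory $T$ is a
\emph{reflexive expansion} of $P$ if
\[
T=\Cn(P\cup\mathit{Tr}\cup\{\naf a\mid T\models_{\min}\neg a\}).
\]
It is a \emph{quasi-static expansion} of $P$ if
\[
T=\Cn(P\cup\{\naf a\mid T\models_{\mathrm q}\neg a\}).
\]
\end{definition}

\begin{theorem}\label{thm:static}
Let $P$ be a program.
\begin{enumerate}
\item $P$ has a least quasi-static expansion. The set $\static^\circ(P)$ of
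its pure disjunctions equals $\wfds^\circ(P)$.
\item $P$ has a least reflexive expansion, which may be inconsistent. The set
of its pure disjunctions equals $\dwfs^*(P)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $T_D=\Cn(P\cup\naf D)$ and
$\Psi(D)=\{a\mid T_D\models_{\mathrm q}\neg a\}$. The expansions are the
theories $T_D$ with $D=\Psi(D)$. The models of $T_D$ are the pairs $(M,E)$
such that $D\subseteq E$ and $M$ is a model of $P^+_E$. So $T_D$ has the same
bases as $P/D$.

Call $D$ \emph{safe} if these bases avoid $D$. For safe $D$, the premises of
(Q2) and (Q3) satisfy $D\subseteq E$ exactly when their conclusions do. The
quasi-models of $T_D$ are then the members of $\QM(P/D)$ with $D\subseteq E$.
By Lemma~\ref{lem:basic}(3), $\Psi(D)=\A_P(D)$.

Fixpoints of $\A_P$ are safe by Lemma~\ref{lem:basic}(1). Fixpoints of $\Psi$
are safe because $(N,D)$ is a minimal quasi-model of $T_D$ for every base $N$.
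So the two operators have the same fixpoints, and $T_{D^\circ}$ is the least
expansion. Its models with $E=D^\circ$ show that its pure disjunctions are
those of $\St_P(D^\circ)$.

(2) Let $T^*_D=\Cn(P\cup\mathit{Tr}\cup\naf D)$. Its minimal models are the
pairs $(M,E)$ with $D\subseteq E$ and $M\in\co_P(E)$. So the expansions are
the theories $T^*_D$ with $D=G_P(D)$, and $T^*_{D^*}$ is the least. If it is
consistent, its models with $E=D^*$ show that its pure disjunctions are those
listed in Theorem~\ref{thm:star}. If it is inconsistent, then $\co_P(E)$ is
empty for all $E\supseteq D^*$. In that case $D^*=V$, and both sets contain
every pure disjunction.
\end{proof}

\section{Conclusion}\label{sec:concl}
The equivalence stated in \cite{wz03} fails, and no consistent BD-semantics
allows all the transformations proposed there. The instances compatible with
WFS are those of $\T^\circ$. For finite propositional programs, the following
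then define the same consistent semantics:
\begin{itemize}
\item $\dwfs^\circ$, by program transformations or by the residual program;
\item $\wfds^\circ$, by persistent attacks;
\item $\uwfs^\circ$, by unfounded sets;
\item $\static^\circ$, by quasi-static expansions.
\end{itemize}
Its query problem is PSPACE-complete. We have not treated infinite programs,
and we make no claim about the top-down procedure D-SLS mentioned in
\cite{wz03}. A goal-directed resolution calculus for $\dwfs^\circ$ remains to
be found.

\end{document}
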